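# ERROR ANALYSIS OF PRIMAL-DUAL BASED METHODS AS TIME-STEPPING SCHEMES FOR THE TOTAL VARIATION FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods for total variation minimization with finite elements discretize an evolution system obtained from the total variation flow by giving the dual variable a time derivative with weight $\sigma>0$. We study whether their iterates follow the flow itself. For initial values at which the energy has finite slope, we show that the system stays within $O(\sigma^{1/3})$ of the flow in $L^2$ on bounded time intervals, on any mesh and also without spatial discretization. The same bound, plus a term of the order of the step size $\tau$, holds for a general primal-dual scheme and for its prediction-correction variant, under their usual step size conditions with a fixed margin and $\alpha\tau\le1/2$, where $\alpha$ is the fidelity weight. Thus one iteration per time step suffices to compute the flow. For $\alpha>0$ we prove that the exponent $1/3$ is sharp among mesh-independent estimates, even on uniform meshes of the unit square. The data in this lower bound have initial slope at most one, but they depend on $\sigma$ and the mesh and are not uniformly bounded.

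**Key words.** Total variation flow, primal-dual method, finite element method, singular limit, sharp error estimate.

## 1. Introduction

We consider the energy of the total variation (TV) model [12],

$$E(u):=\|Du\|+\frac\alpha2\|u-g\|^2_{L^2(\Omega)},\tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $g\in L^2(\Omega)$, $\alpha\ge0$, and $\|Du\|$ is the total variation of $u$. Its $L^2$ gradient flow is

$$\partial_tu-\operatorname{div}p+\alpha(u-g)=0,\qquad \nabla u\in\partial I_B(p),\tag{1.2}$$

where $I_B$ is the indicator function of the vector fields with $|p|\le1$. For $\alpha=0$ this is the TV flow [1]. Bartels [4] and Tian and Yuan [14] pass from (1.2) to the primal-dual system

$$\partial_tu_\sigma-\operatorname{div}p_\sigma+\alpha(u_\sigma-g)=0,\qquad-\sigma\partial_tp_\sigma+\nabla u_\sigma\in\partial I_B(p_\sigma),\tag{1.3}$$

with a parameter $\sigma>0$. Discretizing (1.3) with step size $\tau$ gives the method of Chambolle and Pock [7]. In [14], following [10], this method is extended to combination factors $\theta\in[-1,1]$ and to a prediction-correction scheme, and both are shown to converge to the finite element minimizer of (1.1).

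That analysis uses only the fact that (1.2) and (1.3) have the same steady states. It does not tell us whether the iterates follow the flow from which they were derived. *How far is the $n$-th iterate from the solution of (1.2) at time $n\tau$, uniformly in the mesh?*

The flow is usually computed by other means. One approach regularizes the total variation [9]. Bartels, Nochetto and Salgado [5] avoid regularization by using the implicit Euler method, whose optimal error estimates are given in [11, 13]. They solve each step by an inner primal-dual loop with a stopping criterion. Our question amounts to asking whether the inner loop can be dropped.

For $\alpha=0$, the system (1.3) is also a scalar model of dynamic perfect plasticity [3], and $\sigma\to0$ is its rigid-plastic limit. A quasi-static limit of this kind was studied by compactness in [2]. We are not aware of a convergence rate for (1.3), or of an estimate comparing the primal-dual iterates with (1.2). If the field $p$ in (1.2) were regular in time, an energy argument would give the rate $\sigma^{1/2}$ (Remark 2.2). However, $p$ is not unique in general, and the flow controls only its divergence.

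Let $R$ be the distance from the initial value to the minimizers of $E$, and let $L<\infty$ be the slope of $E$ at the initial value. We obtain the following results.

1) On any mesh, in the continuous setting, and for any feasible initial dual variable (Theorem 3.2),
$$\|u_\sigma(t)-u(t)\|_{L^2}\le6\big(\sigma|\Omega|\,R\log(1+tL/R)\big)^{1/3}+2(\sigma|\Omega|)^{1/2}.$$

2) Up to a constant factor, the same estimate holds for both schemes of [14], with $(\sigma|\Omega|)^{1/2}$ replaced by $(\sigma|\Omega|)^{1/2}+\tau L$ (Theorem 4.2). We assume the step size conditions of [14] with a fixed margin, and $\alpha\tau\le1/2$. If the iteration starts from the projection of $g$, the term $\tau L$ can be dropped for every $g\in L^2(\Omega)$ (Corollary 4.3).

3) For $\alpha>0$, the exponent $1/3$ is sharp on all sufficiently fine uniform meshes of the unit square, in the class of all data with $L\le1$ (Theorem 5.1). In particular, the formal rate $\sigma^{1/2}$ does not hold uniformly in this class.

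Section 2 fixes the setting and gives a stability lemma. Sections 3 and 4 treat the system (1.3) and the two schemes, respectively. The lower bound is proved in Section 5, and Section 6 states what remains open.

## 2. Preliminary

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ scalar product and norm. Two settings are treated together.

* *Finite element setting.* The domain carries a conforming simplicial mesh. The space $\mathcal V$ consists of the continuous piecewise affine functions, and $B$ of the piecewise constant fields with $|q|\le1$. We define $\operatorname{div}q\in\mathcal V$ by $(\operatorname{div}q,v)=-(q,\nabla v)$ for all $v\in\mathcal V$. The datum $g$ is replaced by its $L^2$ projection onto $\mathcal V$.
* *Continuous setting.* Here $\mathcal V=L^2(\Omega)$ and $B=\{q\in H_0(\operatorname{div};\Omega):|q|\le1\}$.

In both settings $\|Dv\|=\sup_{q\in B}-(v,\operatorname{div}q)$, and $\|p-q\|^2\le4|\Omega|$ for $p,q\in B$. For $q\in B$ we define the gap

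$$\Gamma(v,q):=\|Dv\|+(v,\operatorname{div}q)\ge0,$$

which is convex in $v$. It is standard (see [1, 4]) that, in $\mathcal V$,

$$-\partial E(v)=\{\operatorname{div}q-\alpha(v-g):\ q\in B,\ \Gamma(v,q)=0\}.\tag{2.1}$$

The system (1.3) is understood as

$$u_\sigma'=\operatorname{div}p_\sigma-\alpha(u_\sigma-g),\qquad\sigma(p_\sigma',q-p_\sigma)+(u_\sigma,\operatorname{div}(q-p_\sigma))\ge0\quad\forall q\in B,\tag{2.2}$$

with $p_\sigma\in B$ and initial value $(u^0,p^0)\in\mathcal V\times B$. For $\sigma=0$ this is the flow (1.2), whose solution with initial value $u^0$ we denote by $u$.

For $\sigma>0$, (2.2) is governed by a maximal monotone operator in the norm $(\|v\|^2+\sigma\|q\|^2)^{1/2}$; its resolvent is given by a coercive variational inequality on $B$. Hence [6] it generates a contraction semigroup. Solutions are Lipschitz in time for a dense set of initial values, and for all initial values in the finite element setting.

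Let $u^*$ be the minimizer of $E$ in $\mathcal V$ nearest to $u^0$. Choose $p^*\in B$ with $\Gamma(u^*,p^*)=0$ and $\operatorname{div}p^*=\alpha(u^*-g)$. We set

$$R:=\|u^0-u^*\|,\qquad L:=\min_{\xi\in\partial E(u^0)}\|\xi\|,\qquad\Lambda(t):=R\log(1+tL/R)\le tL,\tag{2.3}$$

with $\Lambda=0$ if $R=0$. We assume $L<\infty$, which is automatic in the finite element setting. Strong convexity gives $\alpha R\le L$.

The following lemma is used for both the upper and the lower bound.

**Lemma 2.1 (Stability).** *Let $\sigma\ge0$ and let $(u_\sigma,p_\sigma)$ solve (2.2). Let $(v,q)$ be Lipschitz in $L^2$ on $[t_0,t_1]$, with values in $\mathcal V\times B$. Put*

$$r:=v'-\operatorname{div}q+\alpha(v-g),\qquad\Gamma_\sigma:=\sup_{p\in B}\big\{-(v,\operatorname{div}(p-q))-\sigma(q',p-q)\big\}.$$

*Then $\Phi:=(\|u_\sigma-v\|^2+\sigma\|p_\sigma-q\|^2)^{1/2}$ satisfies*

$$\Phi(t_1)\le\Big(\Phi(t_0)^2+2\int_{t_0}^{t_1}\Gamma_\sigma\,dt\Big)^{1/2}+\int_{t_0}^{t_1}\|r\|\,dt.\tag{2.4}$$

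*Proof.* By density we may assume that the solution is Lipschitz. From (2.2),

$$\begin{aligned}(u_\sigma'-v',u_\sigma-v)&\le(u_\sigma-v,\operatorname{div}(p_\sigma-q))+\|r\|\Phi,\\ \sigma(p_\sigma'-q',p_\sigma-q)&\le-(u_\sigma,\operatorname{div}(p_\sigma-q))-\sigma(q',p_\sigma-q).\end{aligned}$$

The sum is $\frac12(\Phi^2)'\le\Gamma_\sigma+\|r\|\Phi$, which implies (2.4). ∎

Note that $\Gamma_\sigma=\Gamma(v,q)$ if $\sigma q'=0$. In the finite element setting,

$$\Gamma_\sigma=\int_\Omega|\nabla v-\sigma q'|-(\nabla v-\sigma q')\cdot q\,dx.\tag{2.5}$$

We will also use the following elementary fact for nonnegative numbers:

$$a_{n+1}\le(a_n^2+b_n)^{1/2}+c_n\ \ \forall n\quad\Longrightarrow\quad a_N\le\Big(a_0^2+\sum_{n<N}b_n\Big)^{1/2}+\sum_{n<N}c_n.\tag{2.6}$$

**Remark 2.2.** Suppose that the flow has a dual field $p$ that is Lipschitz in time. Taking $(v,q)=(u,p)$ in Lemma 2.1 gives
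$$\|u_\sigma(t)-u(t)\|^2\le4\sigma|\Omega|+4\sigma|\Omega|^{1/2}\int_0^t\|p'\|\,ds.$$
Section 5 shows that no bound of this order holds in terms of $L$ alone.

## 3. Error Estimate for the Primal-Dual System

We compare both evolutions with a path whose dual variable changes only $m$ times. Each change costs $O(\sigma)$ in the squared error, while freezing the dual variable between changes costs $O(m^{-2})$ in total. Balancing the two gives the exponent $1/3$.

### 3.1. A comparison path

The path is a reparametrized implicit Euler polygon. The bound for its gap follows the idea of the a posteriori estimates in [11].

**Lemma 3.1.** *Let $T,\vartheta>0$, and suppose that $0<\varepsilon:=(\vartheta^2\Lambda(T))^{1/3}<R$. Then there exist*

* *a partition $0=T_0<\dots<T_m=T$ with steps $k_j=T_j-T_{j-1}$,*
* *numbers $\Delta_j\ge0$,*
* *a Lipschitz path $v$ with $v(0)=u^0$, and a path $q$ equal to a constant $q_j\in B$ on each $I_j=[T_{j-1},T_j)$,*

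*such that $v'=\operatorname{div}q-\alpha(v-g)$ and*

$$\Gamma(v,q)\le\tfrac12k_j\Delta_j\ \text{ on }I_j,\qquad\sum_j\Delta_j\le L^2,\qquad\sum_jk_j^2\Delta_j\le4\varepsilon^2,\tag{3.1}$$

$$m\vartheta^2\le\vartheta^2+2\varepsilon^2,\qquad\|v'(t)\|\le Le^{-\alpha t},\qquad\operatorname{Var}(v';[0,T])\le2\sqrt m\,L.\tag{3.2}$$

*Proof.* Put $b=\varepsilon/R<1$ and $T_j=\min\{T,\frac RL((1+b)^j-1)\}$. Then $k_j\le b(R/L+T_{j-1})$. Since $\log(1+b)\ge b/2$, we have $m\le1+2\Lambda(T)/\varepsilon$. This is the first inequality in (3.2).

Let $U_0=u^0$. By (2.1), choose $q_0\in B$ with $\Gamma(U_0,q_0)=0$ such that $w_0:=\operatorname{div}q_0-\alpha(U_0-g)$ has norm $L$. With $\hat k_j=\int_0^{k_j}e^{\alpha s}ds$, let $U_j$ minimize $E(U)+\|U-U_{j-1}\|^2/(2\hat k_j)$. There is $q_j\in B$ with

$$w_j:=\frac{U_j-U_{j-1}}{\hat k_j}=\operatorname{div}q_j-\alpha(U_j-g),\qquad\Gamma(U_j,q_j)=0.$$

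On $I_j$ we set $v(t)=U_j-w_j\int_0^{T_j-t}e^{\alpha s}ds$. This path runs along the segment from $U_{j-1}$ to $U_j$, and $v'=e^{\alpha(T_j-t)}w_j=\operatorname{div}q_j-\alpha(v-g)$.

Let $z_j=v'(T_{j-1}+)$ and $\Delta_j=\|w_{j-1}\|^2-\|z_j\|^2$. We have $z_j-w_{j-1}=\operatorname{div}(q_j-q_{j-1})$ and $U_j-U_{j-1}=\tilde k_jz_j$ with $0<\tilde k_j\le k_j$. Therefore

$$\begin{aligned}0\le\Gamma(U_{j-1},q_j)+\Gamma(U_j,q_{j-1})&=(U_{j-1}-U_j,z_j-w_{j-1})\\&=\tfrac12\tilde k_j\big(\Delta_j-\|z_j-w_{j-1}\|^2\big).\end{aligned}$$

By convexity of $\Gamma(\cdot,q_j)$, this gives the first inequality in (3.1). It also gives $\|z_j-w_{j-1}\|^2\le\Delta_j$.

Thus $\|v'\|^2$ drops by $\Delta_j\ge0$ at $T_{j-1}$, and $v''=-\alpha v'$ between the nodes. It follows that $\sum\Delta_j\le L^2$, that $\|v'\|\le Le^{-\alpha t}$, and that $\operatorname{Var}(v')\le L+\sum\sqrt{\Delta_j}\le2\sqrt mL$.

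It remains to bound $\sum k_j^2\Delta_j$. Let
$$\mathcal E(t)=E(v)-\Gamma(v,q)=\tfrac\alpha2\|v-g\|^2-(v,\operatorname{div}q).$$
On each $I_j$ we have $\mathcal E'=-\|v'\|^2$. The jumps of $\mathcal E$ are nonpositive because $\Gamma(U_j,q_j)=0$, and $\mathcal E(T-)=E(U_m)\ge E(u^*)$. Hence $\int_t^T\|v'\|^2ds\le\mathcal E(t)-E(u^*)$. By convexity,

$$\tfrac12\tfrac d{dt}\|v-u^*\|^2\le\tfrac\alpha2\|u^*-g\|^2-(u^*,\operatorname{div}q)-\mathcal E(t)\le E(u^*)-\mathcal E(t).$$

Integration yields $\int_0^Tt\|v'\|^2dt\le R^2/2$. Since $\|v'(t)\|^2\ge\sum_{T_{j-1}>t}\Delta_j$, we obtain $\sum T_{j-1}^2\Delta_j\le R^2$. Consequently,

$$\sum_jk_j^2\Delta_j\le2b^2\sum_j\big(R^2/L^2+T_{j-1}^2\big)\Delta_j\le4b^2R^2=4\varepsilon^2.\qquad∎$$

### 3.2. Error estimate

We now apply the stability lemma along this path.

**Theorem 3.2 (Error of the primal-dual system).** *In either setting, let $L<\infty$ and $p^0\in B$. Then for all $\sigma,T>0$,*

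$$\|u_\sigma(T)-u(T)\|\le6\big(\sigma|\Omega|\Lambda(T)\big)^{1/3}+2(\sigma|\Omega|)^{1/2}.\tag{3.3}$$

*Proof.* Let $\vartheta^2=\sigma|\Omega|$ and $\varepsilon=(\vartheta^2\Lambda(T))^{1/3}$. If $\varepsilon\ge R$, Lemma 2.1 with $(v,q)=(u^*,p^*)$ gives $\|u(T)-u^*\|\le R$ and $\|u_\sigma(T)-u^*\|\le R+2\vartheta$. This proves (3.3) in that case.

Otherwise, take the path of Lemma 3.1. It has $r=0$ and $2\int_0^T\Gamma\,dt\le4\varepsilon^2$. Applying Lemma 2.1 with $\sigma=0$ on each $I_j$, we get

$$\|u(T)-v(T)\|\le2\varepsilon.\tag{3.4}$$

For $\sigma>0$ we have $\Phi(0)^2\le4\vartheta^2$, and each of the $m-1$ changes of $q$ increases $\Phi^2$ by at most $4\vartheta^2$. Hence

$$\|u_\sigma(T)-v(T)\|^2\le4\varepsilon^2+4m\vartheta^2\le12\varepsilon^2+4\vartheta^2.$$

Together with (3.4), this proves (3.3). ∎

**Remark 3.3.** In the continuous setting, suppose only that $u^0\in BV(\Omega)\cap L^2(\Omega)$. The energy identity of the flow shows that $u(\sigma)$ lies within $O(\sigma^{1/2})$ of $u^0$ and has slope $O(\sigma^{-1/2})$. Both evolutions are contractions, so we may replace $u^0$ by $u(\sigma)$. Then (3.3) gives the rate $(\sigma|\log\sigma|)^{1/3}$ on bounded time intervals.

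## 4. Error Estimate for the Primal-Dual Schemes

In this section we work in the finite element setting.

### 4.1. Algorithms

We scale the dual variable and the gradient by setting

$$P=\sqrt\sigma\,p,\qquad\mu=(u,P),\qquad K=\frac\tau{\sqrt\sigma}\nabla,\qquad\lambda=\|K\|^2=\frac{\tau^2\|\nabla\|^2}\sigma,\qquad M=\begin{pmatrix}I&-K^*\\-\theta K&I\end{pmatrix},$$

where $\theta\in[-1,1]$ and $\|\nabla\|$ is the operator norm on $\mathcal V$. Given $\mu=(u,P)$, the primal-dual step computes $\bar\mu=(\bar u,\bar P)$ from

$$\bar u=u-K^*P-\alpha\tau(\bar u-g),\qquad\bar P=\Pi\big(P+K(\bar u+\theta(\bar u-u))\big),\tag{4.1}$$

where $\Pi$ is the projection onto $\sqrt\sigma B$. Equivalently, for some $\mathbf n$ in the normal cone of $\sqrt\sigma B$ at $\bar P$,

$$M(\mu-\bar\mu)=\big(K^*\bar P+\alpha\tau(\bar u-g),\ -K\bar u+\mathbf n\big).\tag{4.2}$$

The two schemes of [14] define the next iterate $\mu^+$ as follows.

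**Algorithm 1 (General primal-dual scheme).** $\mu^+=\bar\mu$. For this scheme we put $\gamma=1$.

**Algorithm 2 (Prediction-correction scheme).** $\mu^+=\mu-\gamma M(\mu-\bar\mu)$, where $\gamma\in(0,1]$.

The iterates are denoted by $\mu^n=(u^n,P^n)$, and we put $t_n=n\gamma\tau$. We assume that $p^0\in B$, that $\alpha\tau\le1/2$, and that for some $\varrho<1$,

$$\Big(\theta^2+\frac{(1-\theta)^2}{2\alpha\tau}\Big)\lambda\le\varrho\quad\text{(Algorithm 1)},\qquad\lambda\le\varrho\quad\text{(Algorithm 2)}.\tag{4.3}$$

These are the conditions of [14] with a margin. If $\alpha=0$, the first one is read as $\theta=1$ and $\lambda\le\varrho$. In all cases $\lambda\le2$. Below, $C$ denotes constants that depend only on $\varrho$.

Let $\theta_*=\theta$ for Algorithm 1 and $\theta_*=0$ for Algorithm 2. We use the norm

$$\|(e,\pi)\|_*^2:=\|e-\theta_*K^*\pi\|^2+\big(\|\pi\|^2-\theta_*^2\|K^*\pi\|^2\big).\tag{4.4}$$

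Since $\theta_*^2\lambda\le\varrho$, it is equivalent to the $L^2$ norm with constants depending only on $\varrho$.

### 4.2. One step

The contraction estimates of [10, 14] compare an iterate with a fixed point. We need a version in which the comparison point moves.

**Lemma 4.1.** *There is a linear operator $\mathcal C$ with $\|\mathcal C\|\le C$ and the following property. For $(v,q)\in\mathcal V\times B$, put*

$$w=\operatorname{div}q-\alpha(v-g),\qquad Q=\sqrt\sigma q,\qquad\nu=(v,Q)+\tau\mathcal Cw.$$

*Then there is $\nu^+$ with $\|\nu^+-\nu-\gamma\tau(w,0)\|\le2\gamma\alpha\tau^2\|w\|$ such that, for every $\mu$,*

$$\|\mu^+-\nu^+\|_*^2\le\|\mu-\nu\|_*^2+2\gamma\tau\,\Gamma(v,q).\tag{4.5}$$

*Proof.* We first find $\nu$ and $\bar\nu=(\bar v,Q)$ such that

$$M(\nu-\bar\nu)=\big(K^*Q+\alpha\tau(\bar v-g),\ K(v-\bar v)\big).\tag{4.6}$$

For Algorithm 1, let $\bar w=w/(1-\alpha\theta\tau)$ and take

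$$\bar v=v-\theta\tau\bar w,\qquad\nu=\bar\nu-\tau(\bar w,0),\qquad\nu^+=\bar\nu.$$

For Algorithm 2, $\|I-M\|\le\sqrt\varrho$, so $\|M^{-1}\|\le C$. We take

$$\bar v=v,\qquad\nu=\bar\nu-\tau M^{-1}(w,0),\qquad\nu^+=\nu-\gamma M(\nu-\bar\nu).$$

In both cases (4.6), the stated form of $\nu$ and the bound for $\nu^+$ follow by substitution.

Put $\xi=\mu-\nu$, $\xi^+=\mu^+-\nu^+$, $\bar\xi=\mu-\nu-\mathbf d=(\bar e,\bar\pi)$, where $\mathbf d=(\mu-\bar\mu)-(\nu-\bar\nu)=(d_1,d_2)$. Thus $\bar\xi=\bar\mu-\bar\nu$. Subtracting (4.6) from (4.2) and testing with $\bar\xi$ gives

$$(M\mathbf d,\bar\xi)=\alpha\tau\|\bar e\|^2+(\mathbf n-Kv,\bar P-Q)\ge\alpha\tau\|\bar e\|^2-\tau\Gamma(v,q).\tag{4.7}$$

For Algorithm 1 we have $\xi^+=\bar\xi$ and

$$\|\xi\|_*^2-\|\xi^+\|_*^2=2(M\mathbf d,\bar\xi)+2(1-\theta)(K^*d_2,\bar e)+\|\mathbf d\|_*^2.$$

By (4.4), $\|\mathbf d\|_*^2\ge(1-\theta^2\lambda)\|d_2\|^2$. Young's inequality and (4.3) show that the last two terms sum to at least $-2\alpha\tau\|\bar e\|^2$. Then (4.7) gives (4.5).

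For Algorithm 2 we have $\xi^+=\xi-\gamma M\mathbf d$, so

$$\|\xi\|^2-\|\xi^+\|^2\ge2\gamma(M\mathbf d,\bar\xi)+\gamma\big(\|\mathbf d\|^2-\|(I-M)\mathbf d\|^2\big)\ge2\gamma(M\mathbf d,\bar\xi).$$

Again (4.7) gives (4.5). ∎

### 4.3. Error estimate

**Theorem 4.2 (Error of the iterates).** *Let $p^0\in B$ and $\alpha\tau\le1/2$, and assume (4.3). Put $\vartheta=(\sigma|\Omega|)^{1/2}+\tau L$. Then the iterates of Algorithms 1 and 2 satisfy, for every $N\ge1$,*

$$\|u^N-u(t_N)\|\le C\Big(\big(\vartheta^2\Lambda(t_N)\big)^{1/3}+\vartheta\Big),\tag{4.8}$$

*where $u$ is the finite element flow and $C$ depends only on $\varrho$.*

*Proof.* Let $T=t_N$, $\varepsilon=(\vartheta^2\Lambda(T))^{1/3}$ and $P^*=\sqrt\sigma p^*$. Lemma 4.1 with $(v,q)=(u^*,p^*)$ shows that $\|\mu^n-(u^*,P^*)\|_*$ is nonincreasing. This proves (4.8) when $\varepsilon\ge R$, so we assume $\varepsilon<R$.

We first show that

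$$\|P^n\|\le C\vartheta\qquad\text{for all }n.\tag{4.9}$$

For Algorithm 1 this holds because $P^n\in\sqrt\sigma B$. For Algorithm 2, the monotonicity just noted gives $\alpha\tau\|u^n-u^*\|\le\alpha\tau(R+2\sqrt{\sigma|\Omega|})\le\vartheta$. Moreover,

$$\begin{aligned}(1+\alpha\tau)(u^n-\bar u^n)&=K^*(P^n-P^*)+\alpha\tau(u^n-u^*),\\P^{n+1}&=(1-\gamma)P^n+\gamma\big(\bar P^n+\theta K(u^n-\bar u^n)\big).\end{aligned}$$

Thus $\|P^{n+1}-P^*\|\le(1-\gamma+\gamma\varrho)\|P^n-P^*\|+3\gamma\vartheta$, and (4.9) follows by induction.

Now take the path of Lemma 3.1. We regard $q$ and $v'$ as right-continuous and use their left limits at $T$. Let $\nu^n$ and $\nu^{n,+}$ be the points that Lemma 4.1 associates with $(v(t_n),q(t_n))$. Set

$$V_n=\operatorname{Var}(v';[t_n,t_{n+1}]),\qquad Q_n=\sqrt\sigma\big(q(t_{n+1})-q(t_n)\big).$$

The function $-K^*Q_n/\tau$ is the sum of the jumps of $v'$ in $(t_n,t_{n+1}]$, so $\|K^*Q_n\|\le\tau V_n$. Also $\|v(t_{n+1})-v(t_n)-\gamma\tau v'(t_n)\|\le\tau V_n$. Hence

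$$\nu^{n+1}-\nu^{n,+}=(\theta_*K^*Q_n,\ Q_n)+\rho_n,\qquad\|\rho_n\|_*\le C\big(\tau V_n+\gamma\alpha\tau^2Le^{-\alpha t_n}\big).$$

Subtracting $(\theta_*K^*Q_n,Q_n)$ from $\mu^{n+1}-\nu^{n,+}$ does not change the first term in (4.4). The second term is nonnegative before the subtraction. Afterwards it is at most $C\vartheta^2$, by (4.9) and $\tau\|v'\|\le\vartheta$. Therefore $a_n:=\|\mu^n-\nu^n\|_*$ satisfies

$$a_{n+1}\le\big(a_n^2+2\gamma\tau\Gamma(v(t_n),q(t_n))+C\vartheta^2\chi_n\big)^{1/2}+\|\rho_n\|_*,$$

where $\chi_n=1$ if $Q_n\ne0$ and $\chi_n=0$ otherwise.

We have $a_0\le C\vartheta$ and $\sum\chi_n\le m$. By (3.2),
$$\sum_n\|\rho_n\|_*\le C\sqrt m\,\tau L\le C\sqrt m\,\vartheta.$$
Each $I_j$ contains at most $1+k_j/(\gamma\tau)$ of the points $t_n$, so (3.1) gives

$$\sum_n2\gamma\tau\Gamma(v(t_n),q(t_n))\le\sum_j(k_j+\tau)k_j\Delta_j\le8\varepsilon^2+\tau^2L^2.$$

By (2.6) and (3.2), $a_N\le C(\varepsilon+\sqrt m\vartheta)\le C(\varepsilon+\vartheta)$. Finally, $\|u^N-v(T)\|\le C(a_N+\tau L)$, and (3.4) completes the proof. ∎

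With the initialization used in [14], no regularity of the data is required.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $u^0$ be the $L^2$ projection of $g\ne0$ onto $\mathcal V$. Then*

$$\|u^N-u(t_N)\|\le C\Big(\sigma|\Omega|\,\|g\|\log\Big(1+\frac{t_N\|\nabla\|\,|\Omega|^{1/2}}{\|g\|}\Big)\Big)^{1/3}+C(\sigma|\Omega|)^{1/2}.$$

*Proof.* By (2.1), $L\le\|\nabla\||\Omega|^{1/2}$, so $\tau L\le(2\sigma|\Omega|)^{1/2}$. We also have $R\le\|g\|$. For $\alpha>0$ this follows from $E(u^*)\le E(0)$, and for $\alpha=0$ the function $u^*$ is the mean of $u^0$. Since $\Lambda$ is increasing in $R$ and $L$, (4.8) gives the result. ∎

**Remark 4.4.** On quasi-uniform meshes, Algorithm 1 with $\theta=1$ and Algorithm 2 allow $\tau\asymp h\sqrt\sigma$. For fixed $g$, $\gamma$ and final time, they therefore compute the finite element flow to accuracy $\epsilon$ in $O(h^{-1}\epsilon^{-3/2}|\log h|^{1/2})$ iterations, without regularization or inner loops. For $\alpha=0$, the error of the spatial discretization is estimated in [5].

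## 5. Sharpness of the Exponent

In this section $\Omega=(0,1)^2$ and $\alpha>0$. The *uniform mesh* of size $h$ consists of squares of side $h$, each cut by its diagonal of slope $-1$. Auxiliary notation is local to this section.

**Theorem 5.1 (Lower bound).** *There are $c,\sigma_0>0$, depending only on $\alpha$, with the following property. For each $\sigma\in(0,\sigma_0]$ and each uniform mesh with $h\le h_0(\alpha,\sigma)$, there exist $g,u^0\in\mathcal V$ and $p^0\in B$ such that*

$$\Gamma(u^0,p^0)=0,\qquad\|\operatorname{div}p^0-\alpha(u^0-g)\|\le1,\tag{5.1}$$

*and $\|u_\sigma(1)-u(1)\|\ge c\,\sigma^{1/3}$.*

Condition (5.1) says that $L\le1$ and that $p^0$ is compatible with $u^0$, so the error is not caused by an initial layer. For such data and $\sigma\le1$, Theorem 3.2 gives the matching upper bound $8\sigma^{1/3}$.

The construction is easiest to describe mechanically. We let $N$ pairs of blocks pass, one after another, through friction contacts. Each passage reverses the dual variable in a "spring" that fills a fixed fraction of the domain. The reversal is instantaneous for the flow. For the system it takes a time $\delta\asymp\sqrt{\sigma N}$ and displaces the blocks by an amount of order $\delta$. Taking $N\delta\asymp1$ gives $\delta\asymp\sigma^{1/3}$. To make the inertia of the spring negligible, we drive it through a chain of levers, each consisting of a single finite element.

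### 5.1. Parameters and geometry

Let $\omega=e^{-\alpha}$. Fix $\eta>0$ with $\sqrt\eta\le\omega/50$, and smaller than an absolute constant determined in Lemma 5.2. Put $\delta=\eta\sqrt{\sigma N}/\omega$, where $N$ is the largest odd integer for which $N\delta\le1/4$. If $\sigma_0$ is small, then $\delta$ is as small as we wish and

$$\tfrac15\le N\delta\le\tfrac14,\qquad\delta^3\ge\frac{\eta^2\sigma}{5\omega^2}.\tag{5.2}$$

These quantities are now fixed. The symbols $O(\cdot)$ and $o(1)$ refer to $h\to0$ and are uniform in $t\in[0,1]$. Set

$$k=\big\lceil\tfrac15\log_2(1/h)\big\rceil,\qquad\kappa=2^{1-k}\eta,\qquad n=\Big\lfloor\Big(\frac{16N\kappa}{\omega h}\Big)^{1/2}\Big\rfloor.$$

Then $\kappa\to0$, $n\kappa\to\infty$, $nh\to0$, and

$$h\kappa=(1+o(1))\,\frac{\omega(nh)^2}{16N}.\tag{5.3}$$

We place $\lfloor1/(nh)\rfloor^2$ cells of $n\times n$ squares in $\Omega$. Their total area tends to $1$.

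For a triangle, let $A_0$ be its right-angle vertex and $A_1,A_2$ the other two. We write vectors in the orthonormal basis along $A_0A_1$ and $A_0A_2$. For $q=(q_1,q_2)$ and $\varphi\in\mathcal V$, the integral of $q\cdot\nabla\varphi$ over the triangle is

$$\tfrac h2\big[q_1(\varphi(A_1)-\varphi(A_0))+q_2(\varphi(A_2)-\varphi(A_0))\big].\tag{5.4}$$

A *cluster* is a connected union of triangles, and different clusters have no common vertex. In the interior of every cell we place the same *circuit*, made of the following parts.

* *Blocks.* These are clusters $X_j^\pm$, $1\le j\le N$. Each has $(1+o(1))n^2/(16N)$ squares and perimeter $O(nh)$.
* *Connectors.* These are clusters $Z_0^\pm,\dots,Z_k^\pm$ and $G$, with $O(n)$ triangles in total.
* *Contacts.* For each $(j,\pm)$ there is a triangle with $A_0\in Z_0^\pm$ and $A_1\in X_j^\pm$. Its vertex $A_2=F_j^\pm$ lies in no other triangle of the circuit.
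* *Levers.* For each $0\le i<k$ and each sign there is a triangle with $A_0\in Z_{i+1}^\pm$, $A_1\in Z_i^\pm$ and $A_2\in G$.
* *Spring.* This is a serpentine strip, one square wide, from $Z_k^-$ to $Z_k^+$. Its straight pieces contain $\ell=(1+o(1))n^2/32$ squares, and $\mathbf e$ denotes their unit direction. Its bends contain $O(n)$ squares in total and are regarded as further clusters.

We require that every mesh triangle with all three vertices in the circuit belongs to one of these parts.

Such a layout exists for small $h$. The incidence graph is planar: it is a path from $Z_0^-$ through the spring to $Z_0^+$, with $G$ on one side and the blocks attached at the two ends. We draw the clusters as corridors of squares, separated by unused vertices.

Near a lever, take mesh coordinates with $A_0=(0,0)$, $A_1=(1,0)$, $A_2=(0,1)$. The corridor at $A_0$ starts with the square $[-1,0]^2$. The corridor at $A_1$ starts with the triangle $(1,0),(2,0),(2,-1)$ and continues with $[2,3]\times[-1,0]$. The corridor at $A_2$ is the mirror image of the one at $A_1$. The vertices $(1,1)$, $(1,-1)$ and $(-1,1)$ stay unused, so no unwanted triangle appears. A contact is drawn in the same way without the third corridor. Since $A_1$ and $A_2$ may be exchanged, both cyclic orders are available.

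There are $2k+2N$ levers and contacts, so this drawing fits in a box whose side is polynomial in $k+N$, hence $o(n)$ squares. Above the box we place the blocks side by side, as rectangles of about $\frac n{8N}\times\frac n2$ squares. The spring lies between the two groups of blocks and has about $n/16$ vertical passes of length $n/2$, with period three. These parts occupy less than half the width of the cell, and they are joined to the box by corridors of length $O(n)$.

### 5.2. Two comparison pairs

We construct an approximate solution of the flow and one of the system, with the same initial value. Both are built from scalar functions $x_j$, $s_j$ and $y$ on $[0,1]$.

Let $t_j=\frac14+3(j-1)\delta$. In both cases $s_j=-1$ for $t<t_j$, and

$$x_j'+\alpha x_j=\tfrac\omega2(3-s_j),\qquad x_j(t_j)=0.\tag{5.5}$$

*For the flow*, we take $s_j=1$ for $t\ge t_j$, and $y=0$.

*For the system*, let $\xi$ solve $\delta^2(\xi''+\alpha\xi')+\xi=0$ with $\xi(0)=1$ and $\xi'(0)=0$. Let $d_*$ be the first time at which $\xi=1/2$. On $[t_j,t_j+d_*]$ we take $s_j=3-4\xi(t-t_j)$, and afterwards $s_j=1$. Then (5.5) gives $x_j=\omega\delta^2s_j'/2$ on this interval. We put $y=(-1)^{j+1}x_j$ there, and $y=0$ outside these $N$ intervals.

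As $\alpha\delta\to0$, we have $\xi(\delta t)\to\cos t$ together with its derivative, locally uniformly. Thus $d_*/\delta\to\pi/3$. Moreover, $x_j(t_j+d_*)/(\omega\delta)$ tends to $\sqrt3$ for the system and to $\pi/3$ for the flow. We choose $\sigma_0$ so small that $d_*\le2\delta$, $2\alpha\delta<1$ and $\delta<1/4$, and so that these two values of $x_j(t_j+d_*)$ differ by at least $\omega\delta/2$. After that time the difference decays like $e^{-\alpha t}$, so

$$x_j^{\rm system}(1)-x_j^{\rm flow}(1)\ge\omega^2\delta/2.\tag{5.6}$$

Put $S=\sum_j(-1)^{j+1}s_j$ and $Y=2\omega\delta$. Since $N$ is odd and the $s_j$ switch one at a time, $S(0)=-1$ and $|S|\le1$. Since $\delta^2\xi'^2+\xi^2\le1$, we have $|y|\le Y$. For the system,

$$y=\omega\delta^2S'/2.\tag{5.7}$$

In both cases,

$$D_j:=x_j-(-1)^{j+1}y\ne0\quad\Longrightarrow\quad s_j=\operatorname{sign}D_j.\tag{5.8}$$

This is clear for the flow. For the system, $D_j=0$ during the $j$-th switch. The function $x_j$ is increasing, so $x_j\ge\max|y|$ after that switch. Before it, $x_j<0$, and during an earlier switch $t_j-t\ge\delta$, so that $x_j\le-Y$. This proves (5.8).

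Let $c_j^\pm=\pm(-1)^{j+1}$, $\beta_i=2^i\kappa\le\eta$ and $b_i=(\frac12-\beta_i^2)^{1/2}$. We define the dual field by

$$q=\begin{cases}\big(\kappa c_j^\pm s_j,\ \sqrt{1-\kappa^2}\big)&\text{on the contact }(j,\pm),\\\big(b_i\pm\beta_iS,\ -b_i\pm\beta_iS\big)&\text{on the lever }(i,\pm),\\\eta S\,\mathbf e&\text{on the straight pieces of the spring.}\end{cases}\tag{5.9}$$

These values satisfy $|q|\le1$. The next lemma extends $q$ to the clusters so that changes of $q$ exert a force only on the blocks. We write $\langle\varphi\rangle_X$ for the mean of $\varphi$ over $X$.

**Lemma 5.2.** *If $\eta$ is below an absolute constant and $h$ is small, then $q$ extends to the clusters with $|q|\le1$ so that, for all $\varphi\in\mathcal V$,*

$$\int_{\rm circuit}(q(t)-q(0))\cdot\nabla\varphi\,dx=h\kappa\sum_{j,\pm}c_j^\pm\,\frac{s_j+1}2\,\langle\varphi\rangle_{X_j^\pm}.\tag{5.10}$$

*On the clusters $q(0)=0$. For the system, $|q'|=O(1)$ on the circuit and $|q'|=O(\kappa)$ on the blocks.*

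*Proof.* First take $q=0$ on the clusters, and let $\varphi$ be constant on each cluster. By (5.4), the contacts contribute the right-hand side of (5.10) together with

$$-\tfrac{h\kappa}2(S+1)\big(\varphi(Z_0^+)-\varphi(Z_0^-)\big).$$

The contributions of the levers telescope:

$$\begin{aligned}&\sum_\pm\pm\tfrac{h\kappa}2(S+1)\sum_{i<k}2^i\big(\varphi(Z_i^\pm)+\varphi(G)-2\varphi(Z_{i+1}^\pm)\big)\\&\qquad=\tfrac{h\kappa}2(S+1)\Big[\varphi(Z_0^+)-\varphi(Z_0^-)-2^k\big(\varphi(Z_k^+)-\varphi(Z_k^-)\big)\Big].\end{aligned}$$

The spring contributes $h\eta(S+1)(\varphi(Z_k^+)-\varphi(Z_k^-))$. Since $2^{k-1}\kappa=\eta$, (5.10) holds for such $\varphi$.

For general $\varphi$, the difference of the two sides of (5.10) is a linear combination of values at cluster vertices. Indeed, a straight piece involves only the values on its two end edges. By the first part of the proof, the coefficients sum to zero on each cluster. Their absolute values sum to at most $4\eta h$ on each cluster once $N\kappa\le\eta$, and to at most $2\kappa h$ on a block.

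Using a spanning tree of mesh edges in each cluster, we rewrite this combination in terms of differences $\varphi(A')-\varphi(A)$ along edges. Each difference equals the integral of $\nabla\varphi\cdot(A'-A)/(h^2/2)$ over a triangle of the cluster containing that edge. A triangle is used at most three times. Hence the combination is cancelled by a field bounded by $C_0\eta$, and by $C_0\kappa$ on the blocks, where $C_0$ is absolute. We take $\eta\le1/C_0$. The field is linear in the quantities $s_j+1$, which gives the remaining assertions. ∎

Next we define $\hat v\in\mathcal V$. It vanishes at all vertices outside the circuits, and

$$\hat v(G)=0,\qquad\hat v(Z_i^\pm)=2^{-i}(Y\pm y),\qquad\hat v(X_j^\pm)=Y+c_j^\pm x_j,$$

$$\hat v(F_j^\pm)=Y\pm y+\kappa^{-1}\sqrt{1-\kappa^2}\,|D_j|.$$

On the spring, $\hat v$ is constant on each bend and has gradient $2^{1-k}y\,\mathbf e/(\ell h)$ on the straight pieces. This is consistent with the values at $Z_k^\pm$.

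Let $\hat u^0\in\mathcal V$ equal $\hat v(0)$ on the blocks and $\kappa^{-1}\sqrt{1-\kappa^2}\,|Y+c_j^\pm x_j(0)|$ at $F_j^\pm$, and let it vanish at all other vertices. Let $\varphi_0\in\mathcal V$ vanish on the circuits and take distinct positive values at the other vertices. Then $\nabla\varphi_0\ne0$ on every triangle outside the circuits. For a large number $a$, to be chosen after $h$, we put

$$u^0=\hat u^0+a\varphi_0,\qquad v=\hat v+a\varphi_0,\qquad q=\nabla u^0/|\nabla u^0|\ \text{ outside the circuits},\qquad p^0=q(0).$$

Finally, let $\chi_j^\pm\in\mathcal V$ equal $1$ at the vertices of all copies of $X_j^\pm$ and $0$ at the other vertices. We define $g$ by

$$\operatorname{div}p^0-\alpha(u^0-g)=W:=\sum_{j,\pm}c_j^\pm x_j'(0)\chi_j^\pm.\tag{5.11}$$

The data $u^0$, $p^0$ and $g$ are the same for the two comparison pairs.

**Lemma 5.3.** *For small $h$ and large $a$, the data satisfy (5.1). For both comparison pairs, the following hold.*

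(i) *The norms $\|v(0)-u^0\|$ and $\|r\|$ are $o(1)$. The path $v$ has at most $N$ jumps in time, each of norm $o(1)$.*

(ii) *The gap, namely $\Gamma(v,q)$ for the flow and $\Gamma_\sigma$ for the system, is at most $2\eta\omega^2\delta^2$.*

*Proof.* We have $\nabla u^0=0$ on the clusters, levers and springs. Since $x_j(0)\le-\omega/2<-Y$, the gradient $\nabla u^0$ is a positive multiple of the unit vector $p^0$ on each contact. The same is true outside the circuits. Thus $\Gamma(u^0,p^0)=0$. Also $x_j'(0)=2\omega e^{\alpha t_j}\le2$, and the blocks have total area $\frac18+o(1)$. Hence $\|W\|\le1$, which proves (5.1).

(i) Write
$$v-u^0=\sum_{j,\pm}c_j^\pm(x_j-x_j(0))\chi_j^\pm+\zeta.$$
In each cell, the nodal values of $\zeta$ are $O(2^{-k})$ on the spring, $O(1)$ at $O(n)$ connector vertices, $O(1/\kappa)$ at the $2N$ vertices $F_j^\pm$, and zero elsewhere. The same bounds hold for $\zeta'$ and for the jumps of $\zeta$, which occur only at the times $t_j+d_*$. All these functions therefore have squared norm

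$$O\big(4^{-k}+n^{-1}+(n\kappa)^{-2}\big)=o(1).$$

By (5.11), $r=v'+\alpha(v-u^0)-W-\operatorname{div}(q-p^0)$. By (5.5),

$$x_j'+\alpha(x_j-x_j(0))-x_j'(0)=-\omega(s_j+1)/2.$$

Let $\mathbf 1_j^\pm$ be the characteristic function of the union of the copies of $X_j^\pm$, and let $|X_j^\pm|$ be the area of one copy. Using (5.10), we find that $r$ is the projection onto $\mathcal V$ of

$$\zeta'+\alpha\zeta+\sum_{j,\pm}c_j^\pm\frac{s_j+1}2\Big(\frac{h\kappa}{|X_j^\pm|}\mathbf 1_j^\pm-\omega\chi_j^\pm\Big).$$

We have $h\kappa/|X_j^\pm|\to\omega$ by (5.3), and $\|\mathbf 1_j^\pm-\chi_j^\pm\|\to0$ by the perimeter bound. Hence $\|r\|=o(1)$.

(ii) We estimate the integral (2.5) part by part, with $\sigma q'$ omitted in the case of the flow.

Outside the circuits $q'=0$, and

$$|\nabla v|-q\cdot\nabla v\le\frac{|\nabla(\hat v-\hat u^0)|^2}{2|\nabla u^0|}.$$

For fixed $h$ this tends to zero as $a\to\infty$. We choose $a$ so that its integral is at most $h$.

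On the straight pieces, $\nabla v=0$ for the flow. For the system, (5.3) gives $\ell h=(1+o(1))\kappa N/(2\omega)$. By (5.7) and the definition of $\delta$,

$$\nabla v=\frac{\kappa y}{\eta\ell h}\,\mathbf e=(1+o(1))\frac{\omega^2\delta^2}{\eta N}S'\,\mathbf e=(1+o(1))\,\sigma q'.$$

These pieces therefore contribute $o(1)$.

On the remaining parts, omitting $\sigma q'$ changes the integral by at most $2\sigma\int|q'|\,dx$. This is $o(1)$, because $|q'|=O(\kappa)$ on the blocks and the other parts have total area $o(1)$. It thus suffices to integrate $|\nabla v|-q\cdot\nabla v$ over them.

This quantity vanishes on the clusters. On a contact,
$$\nabla v=h^{-1}\big(c_j^\pm D_j,\ \kappa^{-1}\sqrt{1-\kappa^2}\,|D_j|\big),$$
so it vanishes there as well, by (5.8). On a lever, $\nabla v=h^{-1}2^{-i-1}(Y\pm y)(1,-1)$ with $Y\pm y\ge0$. Hence

$$|\nabla v|-q\cdot\nabla v=(1-\sqrt2b_i)|\nabla v|\le2\beta_i^2|\nabla v|.$$

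The levers of one cell therefore contribute at most

$$\sum_{i<k}\sqrt2\,hY2^i\kappa^2\le2\sqrt2\,\eta Yh\kappa.$$

Summing over the cells and using (5.3) and (5.2), we obtain at most

$$(1+o(1))\frac{\sqrt2\,\eta\omega^2\delta}{4N}\le(1+o(1))\frac{5\sqrt2}4\,\eta\omega^2\delta^2.$$

Since $5\sqrt2/4<2$, assertion (ii) follows. ∎

### 5.3. Proof of Theorem 5.1

We apply Lemma 2.1 between consecutive jump times and combine the estimates by (2.6). For the flow, the jumps of $q$ do not affect $\Phi$. For the system, $q$ is Lipschitz and $q(0)=p^0$. Lemma 5.3 then gives

$$\|u(1)-v^{\rm flow}(1)\|\le2\sqrt\eta\,\omega\delta+o(1),\qquad\|u_\sigma(1)-v^{\rm system}(1)\|\le2\sqrt\eta\,\omega\delta+o(1).$$

The blocks have total area $\frac18+o(1)$, so (5.6) yields $\|v^{\rm system}(1)-v^{\rm flow}(1)\|\ge\omega^2\delta/6$ for small $h$. Since $\sqrt\eta\le\omega/50$, we conclude that for small $h$,

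$$\|u_\sigma(1)-u(1)\|\ge\Big(\frac16-\frac4{50}\Big)\omega^2\delta-o(1)\ge\frac{\omega^2\delta}{12}.$$

By (5.2), the right-hand side is at least $c\,\sigma^{1/3}$, with $c$ depending only on $\alpha$. ∎

**Remark 5.4.** On a fixed mesh, Algorithm 1 differs from the projected Euler method for (2.2) by $O(\tau^2)$ per step, so it converges to $u_\sigma$ as $\tau\to0$. Theorem 5.1 thus shows that the exponent of $\sigma$ in Theorem 4.2 cannot be improved either.

## 6. Conclusions

We have shown that the primal-dual system, and the two primal-dual schemes under their step size conditions, approximate the whole trajectory of the total variation flow. In the class of data with bounded initial slope, the mesh-independent error in $\sigma$ is $O(\sigma^{1/3})$. For $\alpha>0$ this order is attained on fine uniform meshes of the unit square.

The lower bound has two restrictions. Its data depend on $\sigma$ and $h$, and $\|g\|$ and $\|u^0\|$ are not uniformly bounded, although $L\le1$ and $R\le1/\alpha$. It also uses the finite element structure through the levers. We have therefore not determined whether an exponent better than $1/3$ holds for fixed data in the continuous setting, or for uniformly bounded $g$. We also do not know whether the logarithm in Corollary 4.3 is necessary.
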